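# The Orientation Selectivity Problem with Overlapping Bars: A Sharp Condition for a Slowly Learning Linear Neuron

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many neurons of the primary visual cortex respond mainly to light bars of one orientation [HW62]. Von der Malsburg [Mal73] showed by simulation that such a preference develops when Hebb's rule is combined with a constraint on the total synaptic weight. Watanabe and Yamazaki [WY98] asked for a mathematical explanation. They stressed that all orientations are shown equally often, so that the usual theory of Hebbian learning [MM94] does not explain why one is chosen. They replaced the neuron by a ruin problem, the monopolist game, and proved that a single winner emerges. The game was studied further in [DWY98, ATVW01].

The game leaves out the fact that bars of nearby orientations share input cells. A win for one orientation therefore also pays its neighbors, and nobody stays bankrupt. For a linear neuron this smoothing is so strong that the averaged rule ends with no preference at all. The question is whether the fluctuations that decide the game can still overcome it.

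In this paper we answer this question for one linear neuron (threshold 0) that follows von der Malsburg's rule with growth rate $c$. There are $n$ input cells on a ring, and each bar covers $k$ consecutive cells, where $2\le k\le n/2$. We assume that learning is slow, $ck\to0$, and put no other restriction on how $n$, $k$ and $c$ vary. We prove that **the stationary neuron is orientation selective if and only if $cn\to\infty$.** In more detail:

- If $cn\to0$, the tuning curve is flat.
- If $cn$ is of order 1, the tuning curve is asymptotically the exponential of a Brownian bridge.
- If $cn\to\infty$, then with probability close to 1 almost all of the response lies in a single arc of $O(1/c)$ orientations, however large $n$ is.

In all three cases the tuning curve $\varphi$, normalized to have sum 1, satisfies

$$E\sum_j\varphi_j^2=(1+o(1))\left(\frac1n+\frac{ck^2}{2(k^2-1)}\right).\tag{1}$$

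Thus the order of the tuning width is set by the growth rate and does not depend on the width of the bars. In the third case we also determine how many stimuli are needed, in a time-averaged sense and up to an arbitrarily slowly growing factor. The mechanism differs from those of [DGS25, LSG25], where the averaged dynamics is nonlinear and already makes the selection.

Our starting point is that the weights form the endpoint distribution of a directed polymer in a random environment. For polymers and related linear systems at fixed noise strength, some sites are known to carry a large weight [CH02, NY09]. Bates and Chatterjee [BC20] proved concentration in one bounded region at a positive fraction of the times. Full concentration was proved in [CN16, DZ22] for two exactly solvable models with special initial conditions. Those results do not apply here, since we need a bound that is uniform as the noise vanishes and the ring grows.

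Section 3 approximates the neuron by the stochastic heat equation, following the method of [AKQ14a]. Together with known results, this settles the case of bounded $cn$. It does not settle the case $cn\to\infty$, because the approximation holds only for bounded times, and distant peaks might coexist in the stationary state. Excluding them is the main work of Section 4. There we use exact results on the equation [ACQ11, DT21] and four earlier ideas:

- fractional moments, as in [CV06, Nak19];
- the principle that typical states minimize the rate of growth [BC20];
- perturbations of the noise spread over many scales [NP95, Cha19];
- the link between competing leaders and exponentially many followers [RA05].

## 2 Von der Malsburg's Model with Overlapping Bars

**Neural Network Structure**

There is one output cell, and there are $n$ input cells indexed by $\mathbb Z_n$. One may think of them as the angular sectors of a receptive field, with opposite sectors identified. The weights form a probability vector $w$. We write $|y|$ for the total mass of a nonnegative vector or measure $y$.

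**Stimuli and Firing Rule**

The bar of orientation $j\in\mathbb Z_n$ is the indicator vector $A_j$ of $\{j,\dots,j+k-1\}$, where $2\le k\le n/2$. The response to it is $V_j=\langle A_j,w\rangle$.

The *tuning curve* is the probability vector $\varphi_j=V_j/k$. We put $S=\sum_j\varphi_j^2$, so that $1/S$ is the effective number of orientations to which the cell responds. An *arc* is a set of consecutive indices.

**Learning Rule (Updating Rule)**

At each step a bar $j$ is chosen uniformly and independently, and

$$w'=w+cV_jA_j=(I+cA_jA_j^{\mathsf T})\,w,\qquad w\leftarrow w'/|w'|.\tag{2}$$

Since $k\ge2$, some product of these matrices is strictly positive. Hence the chain has a unique stationary law, and converges to it from every start [Hen97].

All limits below are taken along sequences of parameters with $ck\to0$. We call the stationary neuron *selective* if, for every $\varepsilon>0$, with probability tending to 1 some arc of at most $\varepsilon n$ orientations carries at least $1-\varepsilon$ of $\varphi$.

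**The Averaged Rule**

The matrix $H=k^{-2}\sum_jA_jA_j^{\mathsf T}$ is circulant and stochastic. Its eigenvalues are

$$a(\theta)=\frac{\sin^2(k\theta/2)}{k^2\sin^2(\theta/2)},\qquad \theta\in\frac{2\pi}{n}\mathbb Z\cap(-\pi,\pi].$$

This is the characteristic function of the difference of two independent uniform points of $\{0,\dots,k-1\}$. That difference has variance $(k^2-1)/6\ge k^2/8$. Using $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$, the inequality $k\sin(\pi/2k)\ge\sqrt2$, and Parseval's identity, we get

$$1-a(\theta)\ge\frac{k^2\theta^2}{4\pi^2}\ \ \Big(|\theta|\le\frac\pi k\Big),\qquad a(\theta)\le\frac12\ \ \Big(|\theta|\ge\frac\pi k\Big),\qquad \sum_\theta a(\theta)=\frac nk.\tag{3}$$

If $A_jA_j^{\mathsf T}$ in (2) is replaced by its mean $(k^2/n)H$, then $w$ converges to the uniform vector. Any selectivity is therefore due to the randomness of the sequence of stimuli.

## 3 The Limiting Model: Stochastic Heat Equation

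**Scaling**

Define

$$N=\frac{k^2-1}{6ck^2}\in\Big[\frac1{8c},\frac1{6c}\Big],\qquad \tau=\frac N{c^2k^4},\qquad \Lambda=ck^2\tau=\frac{6N^2}{k^2-1}.$$

Note that $k/N\to0$. In this section $n/N$ has a limit in $(0,\infty]$. If the limit is finite we call it $L$, and otherwise we put $L=\lfloor n/N\rfloor\to\infty$. Let $N'=n/L=(1+o(1))N$, and place cell $i$ at the point $i/N'$ of the circle $\mathbb R/L\mathbb Z$. Weight vectors then become measures. A *block* is an interval $[m,m+1)$ with $m$ an integer.

We show each bar at the times of an independent Poisson process of rate $\tau$. This does not change the stationary law. Let $Y_t$ be $e^{-\Lambda t}$ times the vector obtained by applying the matrices in (2) up to time $t$, without normalization. The weights are $w_t=Y_t/|Y_t|$. We write $Y^\pi_t$ when the initial probability vector is $\pi$.

We have $EY_t^\pi=P_t\pi$, where $P_t=e^{-\Lambda t(I-H)}$. This is the law of a symmetric random walk whose jumps are at most $k/N'$ and whose variance per unit time tends to 1. Hence $|Y_t|$ is a martingale. Also, for a start at one point $x$,

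$$E\,Y_T(\{y:\operatorname{dist}(x,y)\ge d\})\le C_Te^{-d}.\tag{4}$$

Bar $j$ multiplies $|Y|$ by $1+ck^2\varphi_j$, and $ck^2\varphi_j\le ck\to0$. So for a stationary start and every $T$,

$$\frac1TE\log|Y_T|=\tau E\sum_j\big(\log(1+ck^2\varphi_j)-ck^2\varphi_j\big)=-\Big(\frac12+o(1)\Big)N\,ES.\tag{5}$$

**The Equation**

Let $\xi$ be space-time white noise, on the circle if $L$ is fixed and on $\mathbb R$ if $L\to\infty$. Let $Z_t^\pi$ be the Itô solution of

$$\partial_tZ=\tfrac12\partial_x^2Z+Z\xi,\qquad Z_0=\pi,$$

regarded as a measure. Initial measures always have mass 1. We write $Z_t(x,y)$ for the density at $y$ when $\pi=\delta_x$, and $p_t$ for the heat kernel.

**Lemma 3.1.** Fix $T>0$.

(a) If $L$ is fixed, the stimuli can be coupled with $\xi$ so that $E|Y_T^\pi(B)-Z_T^\pi(B)|\to0$ for every interval $B$, uniformly in $\pi$.

(b) If $L\to\infty$, then for each $\pi$ we can cut the circle at an integer point, identify it with $[0,L)\subset\mathbb R$, and couple the stimuli with $\xi$ so that, uniformly in $\pi$,
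$$E\sum_{\text{blocks }B}|Y_T^\pi(B)-Z_T^\pi(B)|\to0.$$

**Proof.** In (b), by averaging, we can choose the cut so that $\pi$ has mass $O(L^{-1/2})$ within distance $\sqrt L$ of it. By linearity and (4), both parts then reduce to one interval $B$ and a start at one cell $x$. In (b), this cell is at least $\sqrt L$ from the cut and within bounded distance of $B$. After passing to a subsequence, and translating by integers in (b), we may assume that $B$ is fixed and $x$ converges.

Put each presentation of bar $j$ at a uniform point of $[j/N',(j+1)/N')$. This gives a space-time Poisson process of intensity $N'\tau\to\infty$. Let $\xi^c$ be the compensated process divided by $\sqrt{N'\tau}$. It has the same covariance as $\xi$. Iterating Duhamel's formula gives the orthogonal expansion

$$Y_T(B)=\sum_{m\ge0}\int_{0<t_1<\dots<t_m<T}f_m^c\;\xi^c(dt_1dx_1)\cdots\xi^c(dt_mdx_m).$$

Here $f^c_0=(P_T\delta_x)(B)$. For $m\ge1$, with $j_i=\lfloor N'x_i\rfloor$,

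$$f_m^c=\Big(\frac N{N'}\Big)^{m/2}\,\frac{N'\langle A_{j_1},P_{t_1}\delta_x\rangle}{k}\;\prod_{i=2}^m\frac{N'\langle A_{j_i},P_{t_i-t_{i-1}}A_{j_{i-1}}\rangle}{k^2}\;\frac{\langle 1_B,P_{T-t_m}A_{j_m}\rangle}{k}.$$

The last fraction lies in $[0,1]$ and converges to the corresponding Brownian probability. Each of the $m$ fractions before it is a probability density $q_t$ in $x_i$, where $t$ is the time increment. By Plancherel's formula, (3), and $\Lambda\ge(N/k)^2$,

$$\|q_t\|_2^2\le\frac1L\sum_\theta a(\theta)e^{-2\Lambda t(1-a(\theta))}\le\frac1L\sum_{l\in\mathbb Z}e^{-2tl^2/L^2}+\frac{N'}ke^{-\Lambda t}\le\frac1L+\frac C{\sqrt t}.$$

Integrating over the times gives

$$\|f_m^c\|_2^2\le \frac{(C_T\sqrt T)^{m}}{\Gamma(m/2+1)},\tag{6}$$

where $C_T$ is bounded for $T\le1$.

Locally uniformly in $\omega$, we have $a(\omega/N')\to1$ and $\Lambda(1-a(\omega/N'))\to\omega^2/2$. The Plancherel bound above controls the large frequencies. So $q_t$ converges in $L^2$ to the heat kernel for each $t>0$. Dominated convergence now gives $\sum_m\|f_m^c-f_m\|_2^2\to0$, where the $f_m$ are the kernels of the Wiener chaos expansion of $Z_T(B)$.

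It remains to couple the noises. In each rectangle of a dyadic grid, couple the masses of $\xi^c$ and $\xi$ optimally in $L^2$, independently for different rectangles. If the grid is refined slowly enough, the central limit theorem gives $\|\xi^c(D)-\xi(D)\|_2\to0$ for every fixed dyadic rectangle $D$.

Each $f_m$ is an $L^2$ limit of linear combinations of indicators of products $D_1\times\dots\times D_m$ of dyadic rectangles with disjoint time intervals. For such an indicator the two iterated integrals are $\prod_i\xi^c(D_i)$ and $\prod_i\xi(D_i)$, and their $L^2$ distance tends to 0 by independence. The Itô isometry and (6) finish the proof. □

The next lemma uses a halving argument in the manner of Mueller [Mue91].

**Lemma 3.2.** There is a constant $\kappa$ (depending on $L$ if $L$ is fixed) such that, for small $ck$ and all $t$ and $\pi$,

$$E|Y_t^\pi|^{-1}\le4e^{\kappa t},\qquad E|Y_t^\pi|^2\le4e^{\kappa t}.$$

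The same bounds hold for $Z$. Consequently, Lemma 3.1 also holds for the normalized measures $Y_T/|Y_T|$ and $Z_T/|Z_T|$, and $E\log|Y_T^\pi|-E\log|Z_T^\pi|\to0$ uniformly in $\pi$.

**Proof.** By (6) and convexity, $E(|Y_t^\pi|-1)^2\le C\sqrt t$ for $t\le1$. Iterating this gives the bound on the second moment.

Let $s_m$ be the first time at which $|Y|\le2^{-m}$. The mass has no downward jumps, so it equals $2^{-m}$ at that time. By the strong Markov property and the maximal inequality, $\Pr\{s_{m+1}-s_m\le t\}\le4C\sqrt t$, conditionally on the past. Choose $t$ small and then $\kappa$ large, so that $4C\sqrt t+e^{-\kappa t}\le1/4$. Then $Ee^{-\kappa s_m}\le4^{-m}$, and for every $t$,

$$E|Y_t|^{-1}\le\sum_{m\ge0}2^{m+1}\Pr\{s_m\le t\}\le4e^{\kappa t}.$$

The bounds for $Z$ follow from Fatou's lemma for point masses, and from convexity in general. The last assertions follow by uniform integrability. □

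## 4 Analysis of Growth Rates

We treat the three ranges of $cn$ in turn, and combine them in Corollary 4.10.

**Small Growth Rate**

Here a potential built from the Green function, as in [CH02, NY09], is enough.

**Theorem 4.1.** If $cn\to0$, then in the stationary state $nES\to1$ and $E\sum_j|\varphi_j-1/n|\to0$.

**Proof.** Let $G$ be the circulant matrix with eigenvalues $a(\theta)/(1-a(\theta))$ for $\theta\ne0$, and 0 for $\theta=0$. By (3), its entries are $O(n/k^2+1/k)=O(n/k^2)$. Bar $j$ changes $w$ by

$$\frac{ck^2\varphi_j}{1+ck^2\varphi_j}\Big(\frac{A_j}k-w\Big).$$

Hence the changes of $\langle w,Gw\rangle$, summed over $j$, amount to

$$-2ck^2\langle Gw,(I-H)w\rangle+O(c^2k^2nS)=-2ck^2\Big(S-\frac1n\Big)+O(c^2k^2nS).$$

In the stationary state this has mean 0. So $ES-1/n=O(cn)\,ES$, which is the first claim. The second follows from $(\sum_j|\varphi_j-1/n|)^2\le nS-1$. □

**Critical Growth Rate**

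We use the following known facts. The mixing statement is from [GK24]. The constant was found in [BD00] and derived rigorously in [GK22].

**Proposition 4.2.** On the circle of length $L$, let $t\to\infty$. Uniformly in $\pi$, the measure $Z_t^\pi/|Z^\pi_t|$ converges in law to the probability measure with density proportional to the exponential of a Brownian bridge on $[0,L]$. Also, uniformly in $\pi$,
$$\frac1tE\log|Z_t^\pi|\to-\frac1{2L}-\frac1{24}.$$

**Theorem 4.3.** Suppose that $ck\to0$ and $n/N\to L\in(0,\infty)$. In the stationary state, the measure $\sum_j\varphi_j\delta_{j/n}$ converges in law to

$$\frac{e^{\sqrt L\,b(x)}\,dx}{\int_0^1e^{\sqrt L\,b(y)}\,dy},$$

where $b$ is a standard Brownian bridge on $[0,1]$. Moreover, $N\,ES\to1/L+1/12$.

**Proof.** Start from the stationary law and fix $T$, so that $w_T$ is also stationary. By Lemmas 3.1 and 3.2, replacing $Y$ by $Z$ changes $E\log|Y_T|$ by $o(1)$. It also changes the masses that $w_T$ gives to finitely many fixed intervals by $o(1)$ in probability. Now let $T\to\infty$, and apply Proposition 4.2 and (5). Finally, $\varphi$ is obtained from $w$ by moving mass over fewer than $k=o(n)$ cells, so it has the same limit. □

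**Large Growth Rate**

From now on $L\to\infty$, the equation is on $\mathbb R$, and $\lambda=-1/24$. For a probability measure $\pi$, let $\pi^*$ be the largest mass of a block. Let $\mathcal N_K(\pi)$ be the number of blocks of mass at least $e^{-K}$.

The argument has two steps. First, a state with small $\pi^*$, or with exponentially large $\mathcal N_K$, makes the total mass grow too fast, so such states are rare. Second, outside these states the heaviest block is unlikely to have a distant rival. We need two groups of known facts.

**Proposition 4.4.**

(a) [ACQ11] The law of $Z_T(x,y)/p_T(y-x)$ does not depend on $x$ and $y$, and $T^{-1}\log Z_T(0,0)\to\lambda$ in probability.

(b) [DT21] For $\beta,u>0$, as $T\to\infty$,
$$\frac1T\log EZ_T(0,0)^\beta\to\frac{\beta^3-\beta}{24},\qquad\frac1T\log\Pr\{Z_T(0,0)\ge e^{(\lambda+u)T}\}\to-\frac{4\sqrt2}3u^{3/2}.$$

The solution $Z_T^\pi$ is the time-$T$ marginal of a random finite measure $\mathcal M$ on continuous paths $\gamma:[0,T]\to\mathbb R$, the continuum polymer [AKQ14b, QRV22]. For bounded $g$ of compact support it satisfies

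$$E\big[\mathcal M(A)\,e^{\xi(g)-\|g\|_2^2/2}\big]=\mathbf E_\pi\big[1_A\,e^{\int_0^Tg(t,\gamma_t)dt}\big],$$

where $\mathbf E_\pi$ refers to Brownian motion started from $\pi$. This identity determines $\mathcal M(A)$, and gives the following standard properties.

**Proposition 4.5.**

(a) Suppose that $A$ depends only on the increments of the path after time $t$. Given the noise before $t$, the mean of $\mathcal M(A)$ is $|Z_t|$ times the Wiener probability of $A$.

(b) The weight of the paths that stay in an interval depends only on the noise over that interval.

(c) Replacing $\xi$ by $\xi+g$ multiplies $\mathcal M(d\gamma)$ by $\exp\int_0^Tg(t,\gamma_t)\,dt$.

Put $\Psi_T(\pi)=E\log|Z_T^\pi|$. Also put $\Phi_\beta(T)=\sup_\pi\sum_BE\,Z_T^\pi(B)^\beta$, where the sum is over blocks and the supremum is over measures carried by one block.

**Lemma 4.6.**

(a) There are numbers $\sigma_T\ge0$, with $\sigma_T\to0$ as $T\to\infty$, such that $\Psi_T(\pi)\ge(\lambda-\sigma_T)T$ for all $\pi$.

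(b) For $0<\beta<1$, we have $\Phi_\beta(T)\le\exp\big((\beta^3-\beta)T/24+o(T)\big)$.

(c) For each $T\ge48$ there is $\delta>0$ such that $\pi^*<\delta$ implies $\Psi_T(\pi)\ge(\lambda+1/48)T$.

(d) Let $0<\alpha\le1$, $u=(\alpha/16)^2$ and $T=4K/u$. For large $K$, the condition $\mathcal N_K(\pi)>e^{\alpha K}$ implies $\Psi_T(\pi)\ge(\lambda+u/4)T$.

**Proof.** By Lemma 3.2, the negative part of $T^{-1}\log|Z_T^\pi|$ is bounded in $L^2$ for $T\ge1$. So for $|x|\le1$,

$$\Pr\{\log|Z_T^\pi|<xT\}\le p\quad\Longrightarrow\quad\Psi_T(\pi)\ge(x-C\sqrt p)\,T.\tag{7}$$

We also note that $|Z_T^\pi|$ is the average of the ratio $Z_T(x,y)/p_T(y-x)$ under the probability measure $\pi(dx)\,p_T(y-x)\,dy$.

(a) Fix $\sigma>0$. By Proposition 4.4(a) and Markov's inequality, with probability tending to 1 the ratio exceeds $e^{(\lambda-\sigma)T}$ on a set of measure at least $1/2$. This holds uniformly in $\pi$. Now apply (7).

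(b) Let $B_m=[m,m+1)$ and $W(B,B')=\int_B\int_{B'}Z_T(x,y)\,dy\,dx$. Split off the first and the last unit of time from $Z_{T+2}(0,m)$. Keep only the paths that are in $B_0$ at time 1 and in $B_m$ at time $T+1$. Conditioning on the middle part and using the concavity of $z^\beta$, we get

$$EZ_{T+2}(0,m)^\beta\ge\Big(\min_{|x|\le1}EZ_1(0,x)^\beta\Big)^2\,EW(B_0,B_m)^\beta.$$

The left side equals $e^{-\beta m^2/(2T+4)}EZ_{T+2}(0,0)^\beta$. So by Proposition 4.4(b), the sum $\sum_mEW(B_0,B_m)^\beta$ obeys the asserted bound.

Now let $\pi$ be carried by $B_0$. Jensen's inequality for the noise in the first unit of time, followed by the subadditivity of $z^\beta$, gives

$$EZ_{T+1}^\pi(B')^\beta\le\sum_B\big(\sup_Bp_1*\pi\big)^\beta\,EW(B,B')^\beta.$$

The coefficients have a sum bounded in terms of $\beta$ alone. Summing over $B'$ proves (b).

(c) Write $|Z_T^\pi|=\sum_B\pi(B)X_B$, where the $X_B$ have mean 1 and second moment at most $C_T$. In $X_B$, keep only the paths that stay within distance $d$ of $B$. For large $d$ this changes the sum little in $L^1$. By Proposition 4.5(b), the new sum has variance $O(C_T\,d\,\pi^*)$. Hence $|Z_T^\pi|\to1$ in probability as $\pi^*\to0$. For small $\pi^*$, (7) then gives $\Psi_T(\pi)\ge-1\ge-T/48$.

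(d) Let $q=e^{-\alpha K/2}=e^{-2u^{3/2}T}$. First consider an initial probability measure on one block. By Proposition 4.4, the ratio exceeds $e^{(\lambda+u)T}=e^{\lambda T+4K}$ on a set whose expected measure is at least $4q$, if $K$ is large. This measure is therefore at least $2q$ with probability at least $2q$. On that event, $|Z_T|\ge2e^{\lambda T+3K}$.

The paths that move farther than $T^2$ have expected weight at most $4e^{-T^3/2}$. So with probability at least $q$, the paths that stay within $T^2$ of the block have weight at least $e^{\lambda T+3K}$. Call this a success.

Among more than $e^{\alpha K}$ blocks of mass at least $e^{-K}$, we can choose $e^{\alpha K}/(3T^2)$ whose successes are independent. Since $qe^{\alpha K}/T^2\to\infty$, one of them succeeds with probability tending to 1. In that case $\log|Z_T^\pi|\ge\lambda T+2K=(\lambda+u/2)T$. Apply (7). □

We return to the neuron. Take arbitrary, possibly random, initial weights and a horizon $U$ with $U/\log L\to\infty$. Let $\overline{\Pr}$ be the law of $w_t$ at a uniformly random time $t\in[0,U]$.

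**Lemma 4.7.**

(a) $U^{-1}E\log|Y_U|\to\lambda$.

(b) For each $\varepsilon>0$ there is $\delta>0$ such that $\limsup\overline{\Pr}\{w^*<\delta\}\le\varepsilon$.

(c) For each $\varepsilon>0$ and $\alpha\in(0,1]$, all large $K$ satisfy $\limsup\overline{\Pr}\{\mathcal N_K(w)>e^{\alpha K}\}\le\varepsilon$.

The choices of $\delta$ and $K$ do not depend on the sequence of parameters.

**Proof.** Fix $T$. Cutting the circle at an integer point preserves the masses of the blocks. So by Lemma 3.2, the lower bounds of Lemma 4.6 hold, up to $o(1)$, for the conditional mean of $\log|Y_{t+T}|-\log|Y_t|$ given $w_t$. Note also that $E\log|Y_t|$ is nonincreasing, because $|Y_t|$ is a martingale. Lemma 4.6(a) now gives $\liminf U^{-1}E\log|Y_U|\ge\lambda$.

For the upper bound, Lemma 3.1(b) and (4) give $\sum_BEY_T^\pi(B)^\beta\le\Phi_\beta(T)+o(1)$, uniformly over $\pi$ carried by one block. By linearity and subadditivity,

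$$E|Y_{mT}|^\beta\le E\sum_BY_{mT}(B)^\beta\le L\,\big(\Phi_\beta(T)+o(1)\big)^m.$$

Since $\log L=o(U)$, Jensen's inequality gives

$$\limsup U^{-1}E\log|Y_U|\le\frac{\log\Phi_\beta(T)}{\beta T}.$$

Let $T\to\infty$ and then $\beta\to0$. By Lemma 4.6(b), this proves (a).

Next, for fixed $T$,

$$\frac1{UT}\int_0^UE\big(\log|Y_{t+T}|-\log|Y_t|\big)\,dt\le\frac{E\log|Y_U|-E\log|Y_T|}U\to\lambda.$$

Suppose that $\Psi_T\ge(\lambda+\chi)T$ on a set $\mathcal B$ of states, where $\chi>0$. Then the left side is at least $\lambda-\sigma_T+\chi\overline{\Pr}(\mathcal B)-o(1)$. Hence $\limsup\overline{\Pr}(\mathcal B)\le\sigma_T/\chi$. In Lemma 4.6(c) and (d), $\chi$ stays fixed while $T$ can be made arbitrarily large. This proves (b) and (c). □

We come to the second step. It holds for every initial measure, however widely spread.

**Lemma 4.8.** For $\varepsilon,\delta\in(0,1)$ there is $\alpha\in(0,1]$ with the following property. For every large $K$ there are integers $T$ and $R$ such that, for every $\pi$, the measure $\rho=Z_T^\pi/|Z_T^\pi|$ satisfies

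$$\Pr\{\rho([X-R,X+R])<1-\varepsilon\}\le4\varepsilon+\Pr\{\rho^*<\delta\}+\Pr\{\mathcal N_K(\rho)>e^{\alpha K}\}.$$

Here $[X,X+1)$ is the leftmost block of largest mass.

**Proof.** We measure how favorable the noise has been in a cone behind $X$. If it has been favorable, we lower the peak and get a much more likely configuration. If it has not, we raise the peak by several different amounts at little cost. Each operation bounds the probability of its case.

*Constants.* Let $\Delta=1+\log(4/(\delta\varepsilon))$ and $m=\lceil5e^2/\varepsilon\rceil$. Put

$$\zeta=\frac1{m\Delta},\qquad\alpha=\frac\zeta{16},\qquad\eta=\frac\delta2e^{-m\Delta}.$$

Let $K$ be so large that $e^{-K/4}\le\delta$ and $e^{-\alpha K}\le\varepsilon$. Let $C_1=\lceil\sqrt{2\kappa+4}\,\rceil$ and $C_2=C_1+2$. Choose an integer $Q\ge2$ so that

$$v:=\frac{2C_2}{\log Q}\le\min\Big(\zeta^2,\frac{2\zeta}K\Big).$$

Choose an integer $r_1\ge1$ with $\sum_{l\ge r_1}4e^{-l}\le\eta\varepsilon/2$, and set $r_{i+1}=(2C_2Q+1)r_i$. Finally put $J=\lceil2/(\eta\varepsilon)\rceil$, $T=Qr_J$ and $R=r_{J+1}$.

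*Choice of a scale.* The annuli $\{r_i<|x-X|\le r_{i+1}\}$, for $i\le J$, are disjoint. So one of them has expected $\rho$-mass at most $\eta\varepsilon/2$. Fix this annulus, and let $r$ be its inner radius.

Let $\mu=\mathcal M/|Z_T|$. Call a path *regular* if $|\gamma_T-\gamma_{T-s}|\le C_1(s+r)$ for all $s\in[0,T]$. Every irregular path belongs, for some integer $l\in[r,T]$, to the set

$$F_l=\Big\{\sup_{s\le l}|\gamma_T-\gamma_{T-s}|>C_1l\Big\}.$$

By the Cauchy–Schwarz inequality, Proposition 4.5(a) and Lemma 3.2,

$$E\mu(F_l)\le E\mu(F_l)^{1/2}\le\Big(E\frac{\mathcal M(F_l)}{|Z_{T-l}|}\cdot E\frac{|Z_{T-l}|}{|Z_T|}\Big)^{1/2}\le\big(4e^{-C_1^2l/2}\cdot4e^{\kappa l}\big)^{1/2}\le4e^{-l}.$$

Hence, except with probability $2\varepsilon$,

$$\rho(\text{annulus})+\mu(\text{irregular paths})\le\eta.\tag{8}$$

*The perturbation.* For $z\in r\mathbb Z$ define

$$g_z(T-s,x)=\frac1{(s+r)\log Q}\quad\text{if }0\le s\le(Q-1)r\text{ and }|x-z|\le C_2(s+r),$$

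and let $g_z=0$ elsewhere. Then $\|g_z\|_2^2=v$. The integral of $g_z$ along any path lies in $[0,1]$. It equals 1 for a regular path that ends within $2r$ of $z$. It equals 0 for a regular path that ends farther than $2C_2Qr$ from $z$.

Write $\xi_z=\xi(g_z)$. Replacing $\xi$ by $\xi+bg_z$ adds $bv$ to $\xi_z$. By the Cameron–Martin formula, every event $G$ satisfies

$$\Pr\{\xi+bg_z\in G\}=E\big[e^{b\xi_z-b^2v/2}1_G\big]\le E\big[e^{b\xi_z}1_G\big].\tag{9}$$

Let $z(X)$ be the point $z\in r\mathbb Z$ with $z\le X<z+r$.

*Lowering.* Let $\mathcal E_1$ be the event that $\rho^*\ge\delta$, $\mathcal N_K(\rho)\le e^{\alpha K}$ and $\xi_{z(X)}>\zeta$. On $\mathcal E_1\cap\{z(X)=z\}$, replace $\xi$ by $\xi-(K/4)g_z$. By Proposition 4.5(c), the normalized mass of each block changes by a factor between $e^{-K/4}$ and $e^{K/4}$. So the new noise lies in the event

$$G_z=\big\{\xi_z\ge\zeta/2,\ \ \mathcal N_{K/2}(\rho)\le e^{\alpha K},\ \ \text{some block in }[z,z+r)\text{ has }\rho\text{-mass}\ge e^{-K/2}\big\}.$$

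At most $e^{\alpha K}$ of the events $G_z$ hold at once. By (9),

$$\Pr(\mathcal E_1)\le e^{-K\zeta/8}\sum_z\Pr(G_z)\le e^{-2\alpha K}e^{\alpha K}\le\varepsilon.$$

*Raising.* Let $\mathcal E_2$ be the event that $\rho^*\ge\delta$, that (8) holds, that $\rho([X-R,X+R])<1-\varepsilon$, and that $\xi_{z(X)}\le\zeta$. On $\mathcal E_2\cap\{z(X)=z\}$, replace $\xi$ by $\xi+i\Delta g_z$, where $1\le i\le m$. Put $I_z=[z-2r,z+2r]$, and measure masses in units of the original $|Z_T|$.

The regular paths that end in the block at $X$ have mass at least $\delta/2$, and they are multiplied by $e^{i\Delta}$. So the new mass of $I_z$ lies between $e^{i\Delta}\delta/2$ and $e^{i\Delta}$.

The mass outside $I_z$ was more than $\varepsilon$, and it cannot decrease. A path that ends outside $I_z$ is affected only if it is irregular or ends in the annulus. So by (8), the new mass outside $I_z$ is at most $1+\eta e^{i\Delta}\le2$. The new noise therefore lies in the event

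$$G_{z,i}=\Big\{\xi_z\le2\zeta,\ \ i\Delta-\log\frac4\delta\le\log\frac{\rho(I_z)}{1-\rho(I_z)}\le i\Delta+\log\frac1\varepsilon\Big\}.$$

For fixed $z$ these events are disjoint. Each of them implies $\rho(I_z)>1/2$, which can hold for at most five values of $z$. Thus $\sum_{z,i}\Pr(G_{z,i})\le5$. Summing (9) over $z$ and $i$ gives

$$m\Pr(\mathcal E_2)\le e^{2m\Delta\zeta}\sum_{z,i}\Pr(G_{z,i})\le5e^2.$$

Hence $\Pr(\mathcal E_2)\le\varepsilon$. Adding the bounds for $\mathcal E_1$, $\mathcal E_2$ and the failure of (8) proves the lemma. □

**Theorem 4.9.** For each $\varepsilon\in(0,1)$ there is $R_\varepsilon$, depending only on $\varepsilon$, such that the following holds whenever $ck\to0$ and $cn\to\infty$. Call the neuron *tuned* if some arc of at most $R_\varepsilon/c$ orientations carries at least $1-\varepsilon$ of $\varphi$.

(a) The stationary neuron is tuned with probability at least $1-\varepsilon-o(1)$. Moreover, $N\,ES\to1/12$.

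(b) Let $M_0=nc^{-3}k^{-4}\log(cn)$, and suppose that $M/M_0\to\infty$. From any initial weights, the neuron is tuned at a uniformly random step among the first $M$ with probability at least $1-\varepsilon-o(1)$.

(c) If the initial weights are uniform and $M/M_0\to0$, the probability in (b) tends to 0.

**Proof.** Let $\varepsilon'=\varepsilon/24$. By Lemma 4.7(b), choose $\delta$ with $\limsup\overline{\Pr}\{w^*<2\delta\}\le\varepsilon'$. Take $\alpha$ from Lemma 4.8, applied to $\varepsilon'$ and $\delta$. By Lemma 4.7(c), applied to $\alpha/2$, choose a large $K$ with
$$\limsup\overline{\Pr}\{\mathcal N_{K+1}(w)>e^{\alpha K}\}\le\varepsilon'.$$
Let $T$ and $R$ be given by Lemma 4.8.

Given $w_t$, couple the next $T$ units of time with the equation started from $w_t$. By Lemmas 3.1 and 3.2, with probability $1-o(1)$ the block masses of $w_{t+T}$ and $\rho$ differ in total by less than $\min(\varepsilon',\delta,e^{-K}/2)$. On this event, $\rho^*<\delta$ implies $w_{t+T}^*<2\delta$, and $\mathcal N_K(\rho)\le\mathcal N_{K+1}(w_{t+T})$. Apply Lemma 4.8 and average over $t\in[0,U]$. The shift by $T$ is negligible, so

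$$\limsup\overline{\Pr}\{\text{no }2R\text{ consecutive blocks carry }1-2\varepsilon'\text{ of }w\}\le6\varepsilon'.\tag{10}$$

The bars that meet a set of cells carry at least as much of $\varphi$ as the set carries of $w$. At most $2RN'+k+1\le R/c$ bars meet $2R$ consecutive blocks. So we take $R_\varepsilon=R$.

(a) Apply (10) with a stationary start. The limit of $N\,ES$ follows from Lemma 4.7(a) and (5).

(b) Put $U=2M/(n\tau)$. Since $\tau$ is of order $c^{-3}k^{-4}$, we have $U/\log L\to\infty$. The times of the presentations are independent of the bars shown. For $m<M$, the expected time before $U$ at which exactly $m$ bars have been shown is
$$\frac{\Pr\{\mathrm{Poisson}(2M)>m\}}{n\tau}\ge\frac1{2n\tau}.$$
Hence any set of states has probability at most $4\overline{\Pr}$ at a uniformly random step among the first $M$. Now use (10).

(c) The matrices in (2) are symmetric, and the law of the stimuli is invariant under time reversal. So from a uniform start, $Y_t(B)$ has the law of $(n_B/n)|Y_t^\pi|$, where $n_B\le2n/L$ is the number of cells in the block $B$ and $\pi$ is uniform on them. By Lemma 3.2, $E\sum_BY_t(B)^2\le16e^{\kappa t}/L$. Therefore

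$$E(w_t^*)^{1/2}\le\big(16e^{\kappa t}/L\big)^{1/4}\big(4e^{\kappa t}\big)^{1/2}.$$

This tends to 0 uniformly for $t\le2M/(n\tau)=o(\log L)$. A tuned neuron has $w^*$ bounded away from 0, so the comparison made in (b) finishes the proof. □

**Corollary 4.10.** Suppose that $2\le k\le n/2$ and $ck\to0$. Then the stationary neuron satisfies (1), and it is selective if and only if $cn\to\infty$. In that case every arc of $o(1/c)$ orientations carries a vanishing part of $\varphi$, in probability, so the width in Theorem 4.9 has the right order.

**Proof.** Every subsequence has a further subsequence along which $n/N$ converges in $[0,\infty]$. In each case, Theorem 4.1, 4.3 or 4.9(a) gives
$$ES=(1+o(1))\Big(\frac1n+\frac1{12N}\Big),$$
which is (1).

If $cn\to\infty$, selectivity follows from Theorem 4.9(a), because $R_\varepsilon/c=o(n)$. In the other direction, any $m$ orientations carry at most $\sqrt{mS}$ of $\varphi$. So selectivity forces $nES\to\infty$, and by (1) this means $cn\to\infty$. The same inequality, with $ES=O(c)$, gives the last assertion. □

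## Conclusion

Selection by fluctuations, which the monopolist game was designed to capture, survives the overlap between bars. For a slowly learning linear neuron on a ring, von der Malsburg's rule produces a single preferred orientation exactly when $cn\to\infty$, although the averaged rule never produces one. The tuning width is then of order $1/c$, and formula (1) describes the whole passage from a flat to a sharp tuning curve.

The preference is not permanent. The stationary law is invariant under rotations, so the preferred orientation moves over time. We have not treated positive firing thresholds, values of $ck$ bounded away from 0, or several interacting output cells. Nor have we identified the limiting shape of the peak when $cn\to\infty$. Theorem 4.3 and [DZ22] suggest that its logarithm is the negative of a two-sided three-dimensional Bessel process.

## References

[ACQ11] G. Amir, I. Corwin and J. Quastel, Probability distribution of the free energy of the continuum directed random polymer in 1+1 dimensions, *Comm. Pure Appl. Math.* 64 (2011), 466–537.

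[AKQ14a] T. Alberts, K. Khanin and J. Quastel, The intermediate disorder regime for directed polymers in dimension 1+1, *Ann. Probab.* 42 (2014), 1212–1256.

[AKQ14b] T. Alberts, K. Khanin and J. Quastel, The continuum directed random polymer, *J. Stat. Phys.* 154 (2014), 305–326.

[ATVW01] K. Amano, J. Tromp, P. Vitányi and O. Watanabe, On a generalized ruin problem, in *Proc. RANDOM-APPROX 2001*, LNCS 2129, 181–191.

[BC20] E. Bates and S. Chatterjee, The endpoint distribution of directed polymers, *Ann. Probab.* 48 (2020), 817–871.

[BD00] É. Brunet and B. Derrida, Probability distribution of the free energy of a directed polymer in a random medium, *Phys. Rev. E* 61 (2000), 6789–6801.

[CH02] P. Carmona and Y. Hu, On the partition function of a directed polymer in a Gaussian random environment, *Probab. Theory Related Fields* 124 (2002), 431–457.

[Cha19] S. Chatterjee, A general method for lower bounds on fluctuations of random variables, *Ann. Probab.* 47 (2019), 2140–2171.

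[CN16] F. Comets and V.-L. Nguyen, Localization in log-gamma polymers with boundaries, *Probab. Theory Related Fields* 166 (2016), 429–461.

[CV06] F. Comets and V. Vargas, Majorizing multiplicative cascades for directed polymers in random media, *ALEA* 2 (2006), 267–277.

[DGS25] N. Dexheimer, S. Gaudlitz and J. Schmidt-Hieber, Spike-timing-dependent Hebbian learning as noisy gradient descent, arXiv:2505.10272.

[DT21] S. Das and L.-C. Tsai, Fractional moments of the stochastic heat equation, *Ann. Inst. H. Poincaré Probab. Statist.* 57 (2021), 778–799.

[DWY98] C. Domingo, O. Watanabe and T. Yamazaki, A role of constraint in self-organization, arXiv:cs/9809123.

[DZ22] S. Das and W. Zhu, Localization of the continuum directed random polymer, arXiv:2203.03607.

[GK22] Y. Gu and T. Komorowski, High temperature behaviors of directed polymer on a cylinder, *J. Stat. Phys.* 186 (2022).

[GK24] Y. Gu and T. Komorowski, KPZ on torus: Gaussian fluctuations, *Ann. Inst. H. Poincaré Probab. Statist.* 60 (2024).

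[Hen97] H. Hennion, Limit theorems for products of positive random matrices, *Ann. Probab.* 25 (1997), 1545–1587.

[HW62] D. Hubel and T. Wiesel, Receptive fields, binocular interaction and functional architecture in the cat's visual cortex, *J. Physiol.* 160 (1962), 106–154.

[LSG25] L. Lufkin, A. Saxe and E. Grant, Nonlinear dynamics of localization in neural receptive fields, arXiv:2501.17284.

[Mal73] C. von der Malsburg, Self-organization of orientation sensitive cells in the striate cortex, *Kybernetik* 14 (1973), 85–100.

[MM94] K. Miller and D. MacKay, The role of constraints in Hebbian learning, *Neural Computation* 6 (1994), 100–126.

[Mue91] C. Mueller, On the support of solutions to the heat equation with noise, *Stochastics Stochastics Rep.* 37 (1991), 225–245.

[Nak19] M. Nakashima, Free energy of directed polymers in random environment in 1+1-dimension at high temperature, *Electron. J. Probab.* 24 (2019).

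[NP95] C. Newman and M. Piza, Divergence of shape fluctuations in two dimensions, *Ann. Probab.* 23 (1995), 977–1005.

[NY09] Y. Nagahata and N. Yoshida, Localization for a class of linear systems, arXiv:0907.4200.

[QRV22] J. Quastel, A. Ramírez and B. Virág, KPZ fluctuations in the planar stochastic heat equation, arXiv:2210.13607.

[RA05] A. Ruzmaikina and M. Aizenman, Characterization of invariant measures at the leading edge for competing particle systems, *Ann. Probab.* 33 (2005), 82–113.

[WY98] O. Watanabe and T. Yamazaki, The orientation selectivity problem: an approach from theoretical computer science, *RIMS Kôkyûroku* 1054 (1998), 11–22.
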